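\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}

\title{Exact Error Exponents for Fixed-Budget Change Point\\ Identification in Piecewise Smooth Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \emph{piecewise smooth bandit} problem. The mean reward on $[0,1]$ is an unknown smooth background plus one jump of size $\Delta$, and the learner must locate the jump to within $\eta$ from $T$ Gaussian observations. We show that two quantities govern the minimax error probability. One is Gallager's function of the binary-input Gaussian channel. The other is a \emph{hiding exponent}, which measures how well the background can conceal a jump. For every convex equicontinuous class of backgrounds we find the sharp budget at which the problem becomes solvable. When the direction of the jump is known, we find the exact error exponent for a range of budgets above this threshold, and it does not depend on the background. For periodic Lipschitz rewards with a large enough Lipschitz constant, we give the exponent in closed form at \emph{every} budget. For all H\"older classes we determine the optimal budget up to a factor that tends to one as the jump shrinks.
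\end{abstract}

\section{Introduction}
An experimenter who looks for an abrupt change rarely faces a response that is otherwise flat. The sea floor slopes on both sides of a cliff, and the properties of a material drift with temperature between its phase transitions. Sequential designs for locating a jump in a smooth curve go back to \citet{HM03}. More recently, \citet{LP25a} treated piecewise \emph{constant} rewards as a fixed-budget bandit problem. They bounded the error probability by $\exp(-\Delta^2T/600\sigma^2+13\log(1/2\eta))$, gave lower bounds with other constants, and argued that large and small budgets behave differently. They left the piecewise smooth case open.

In this paper we solve that case at the level of exact exponents. A varying background brings a new difficulty. With constant pieces, the values at the ends of an interval tell the learner whether the jump lies inside. A smooth background can cancel the jump outside a short window, so this test fails, and a search that has gone astray has nothing to guide it back. The learner must decide in each round whether to refine its best guess or to look elsewhere. A fixed split of the budget between these tasks loses part of the exponent.

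We make the following contributions.
\textbf{(i)} We give a policy and a lower bound for an arbitrary convex equicontinuous class of backgrounds. Both bounds have the form of Gallager's function cut off at a hiding exponent (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\textbf{(ii)} We show that the problem becomes solvable at $T=\log(1/\eta)/C$, where $C$ is a Shannon capacity. For a jump of known direction and a range of budgets above this point, not knowing the background costs nothing in the exponent (Theorem~\ref{thm:small}).
\textbf{(iii)} For periodic $L$-Lipschitz rewards with an upward jump and $L$ large enough, we determine the exponent at every budget (Theorem~\ref{thm:exact}). There are two regimes. In the large budget regime the minimax error probability is
\[
\eta^{-\bar\rho}\exp\Big(-\frac{\Delta^3}{24L\sigma^2}\,T+o(T)\Big)
\]
for an explicit $\bar\rho$.
\textbf{(iv)} For every H\"older class, and with the direction unknown, we find the optimal budget up to a factor that tends to one as $\Delta\to0$ (Theorem~\ref{thm:budget}). For $L$-Lipschitz backgrounds on $[0,1]$, error probability $\delta$ takes
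\begin{equation}\label{eq:headline}
(1+o(1))\Big(\frac{8\sigma^2}{\Delta^2}\log\frac1\eta+\frac{48L\sigma^2}{\Delta^3}\log\frac1\delta\Big)
\end{equation}
samples, where first $\eta,\delta\to0$ and then $\Delta\to0$.

\section{Related Work}
\textbf{Sequential Change Point Localisation}\quad
\citet{HM03} and \citet{LBM09} show that multi-stage designs locate a jump in a smooth curve much faster than fixed designs. They do not identify the optimal error exponent. For piecewise constant rewards, \citet{LP25a} obtain fixed-budget bounds up to constants in the exponent, building on \citet{CMC21}. Several change points are treated at fixed confidence by \citet{LP25b} and \citet{GT26}, again with constant pieces.

\textbf{Noisy Search and Feedback Coding}\quad
If the background is known, our problem is noisy binary search \citep{Hor63,BZ74,GP23}. This is a form of channel coding with feedback, for which see \citet{Zong26}. We borrow several tools from this area. Bisection of a tilted posterior comes from \citet{Zig70} and \citet{BZ74}. Our final decision is analysed by the random coding argument of \citet{Gal68}. Our lower bound uses the change of measure of \citet{Har68} and has the shape of the straight-line bound of \citet{SGB67}. These works have no unknown background.

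\textbf{Fixed-Budget Exponents}\quad
Exact fixed-budget exponents are seldom known in pure exploration. \citet{KTH22} describe the minimax rate of best arm identification through a limit of many-stage games, and \citet{Deg23} shows that a natural notion of complexity can fail to exist. Our use of slowly varying exponential weights to balance competing hypotheses follows the idea of approachability \citep{Bla56}.

\section{Problem Setting}\label{sec:setting}
In each round $t=1,\dots,T$ the learner plays $x_t\in[0,1]$ and observes $y_t=f(x_t)+\epsilon_t$. The $\epsilon_t$ are independent $N(0,\sigma^2)$ variables, and
\[
f(x)=g(x)+d\,\Delta\,\I\{x>x^*\},\qquad g\in\G,\quad x^*\in[0,1),\quad d\in D .
\]
The direction is \emph{known} if $D=\{1\}$ and \emph{unknown} if $D=\{-1,1\}$. The learner is given $\G,D,\Delta,\sigma,T$ and a tolerance $\eta\in(0,1)$, and may randomise. It returns an estimate $\hat x_T$. We study
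\[
P_T(\eta)=\inf_{\text{policies}}\ \sup_f\ \PP_f(|\hat x_T-x^*|\ge\eta),
\qquad T^*(\eta,\delta)=\min\{T:P_T(\eta)\le\delta\}.
\]
We say that tolerances $\eta_T\to0$ have \emph{rate} $R\ge0$ if $\log(1/\eta_T)/T\to R$. Small rates correspond to large budgets.

Throughout, $\G$ is nonempty, convex, equicontinuous and closed under adding constants. The main examples are the following.
\begin{itemize}
\item The constant functions. This is the model of \citet{LP25a}.
\item The H\"older class $\G_{\alpha,L}$. With $r=\lceil\alpha\rceil$, the derivatives of orders $1,\dots,r-1$ are bounded by $L$, and $g^{(r-1)}$ is $(\alpha-r+1)$-H\"older with constant $L$.
\item The class $\G^{\rm per}_L$ of $L$-Lipschitz functions with $g(1)=g(0)-\Delta$, together with $D=\{1\}$. Then $f(0)=f(1)$, so $f$ is a function on a circle that is $L$-Lipschitz apart from one upward jump.
\end{itemize}

\textbf{The cost of refining.} Put $a=\Delta/2\sigma$ and $K=a^2/2=\Delta^2/8\sigma^2$. With $Z\sim N(0,1)$, Gallager's function of the channel with outputs $\pm a+Z$ is
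\begin{equation}\label{eq:E0}
E_0(\rho)=K-\log\E\Big[\cosh\Big(\frac{aZ}{1+\rho}\Big)^{1+\rho}\Big],\qquad\rho\ge0 .
\end{equation}
It is strictly concave and increases from $0$ to $K$. Its slope at $0$ is the capacity $C$ of the channel, and $C\le\frac12\log(1+a^2)<K$ \citep[Chapters 5 and 7]{Gal68}. The sphere-packing exponent is $E_{\rm sp}(R)=\sup_{\rho\ge0}[E_0(\rho)-\rho R]$.

\textbf{The cost of finding.} For a finitely supported distribution $\nu$ on environments $f$, let
\[
v(\nu)=\sup_{x\in[0,1]}\frac{\Var_{f\sim\nu}f(x)}{2\sigma^2},\qquad w(\nu)=\max_x\nu(x^*=x).
\]
If $v(\nu)$ is small, then no action separates the environments in $\nu$ quickly. Let $H_w=\inf\{v(\nu):w(\nu)\le w\}$. The lower and upper \emph{hiding exponents} are
\[
H=H_{1/2},\qquad \bar H=\lim_{w\downarrow0}H_w .
\]

\begin{lemma}\label{lem:H}
We have $0<H\le\bar H\le K/3$ and $H\ge\bar H(1-\bar H/K)$.
\end{lemma}
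The proof is in Appendix~\ref{app:H}. We define $\bar\rho>0$ by $E_0(\bar\rho)=\bar H$.

\section{Soft Tilted Bisection}\label{sec:alg}
Our policy, \textbf{Soft Tilted Bisection (STB)}, has a parameter $\rho\in(0,1]$. Write $\beta=1/(1+\rho)$. The policy has two ingredients.

The first is a set of private markers. We cut $[0,1)$ into $M\ge1/\eta$ equal half-open bins and draw a marker $\xi_j$ uniformly from each bin $j$. The search itself chooses \emph{queries} $q\in[0,1]$ without seeing the markers. A query $q$ is answered by playing $k/M$, where $k=\#\{j:\xi_j<q\}$. If $x^*$ lies in bin $j^*$, then $k/M>x^*$ exactly when $q>\xi_{j^*}$. So the search is in effect locating $\xi_{j^*}$. The other markers are unlikely to lie where it ends, and this serves as a check on the answer.

The second is a potential. Let $\pi$ be a prior on the bins with full support, and let $\lambda$ be the measure with density $M\pi_j^\beta$ on bin $j$. Let $\mathcal N\subset\G$ be a finite net. With $\varphi_m$ the $N(m,\sigma^2)$ density, the likelihood after $t$ rounds is
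\[
\mathcal L_t(x,g,d)=\prod_{s\le t}\varphi_{g(q_s)+d\Delta\I\{q_s>x\}}(y_s).
\]
At the start of each phase, the past queries cut $[0,1]$ into open intervals, which we call \emph{cells}. The cells stay fixed during the phase. A \emph{candidate} is a triple $i=(I,g,d)$ with $I$ a cell, $g\in\mathcal N$ and $d\in D$. For a small $\theta\le\beta$, we set
\begin{equation}\label{eq:potential}
\Psi_{i,t}=\Big(\int_I\mathcal L_t(x,g,d)^\beta\,\lambda(dx)\Big)^{1/\beta},\qquad
\Phi_t=\Big(\sum_i\Psi_{i,t}^\theta\Big)^{1/\theta}.
\end{equation}
The inner exponent $\beta$ rewards bisection within a cell. The much smaller outer exponent $\theta$ keeps distant rivals in view. Minimising $\Phi$ greedily therefore chooses between refining and looking elsewhere.

\begin{algorithm}[t]
\caption{Soft Tilted Bisection (STB)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} budget $T$, tilt $\beta$, prior $\pi$, net $\mathcal N$, constants $\theta,M,N,n_0,n$
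\State Draw the markers $\xi_1,\dots,\xi_M$
\State Query each of $0,1/N,\dots,1$ exactly $n_0$ times
\For{each phase of $n$ rounds, until the budget is spent}
\State Form the cells from all past queries
\For{each round $t$ of the phase}
\State Query the smallest $q_t$ that minimises $\int\Phi_t\,dy_t$
\EndFor
\EndFor
\State \textbf{Return:} the midpoint of a bin $j$ that maximises $\pi_j\max_{g\in\mathcal N,d\in D}\mathcal L_T(\xi_j,g,d)$
\end{algorithmic}
\end{algorithm}

The full policy first centres the rewards roughly, and then runs Algorithm~\ref{alg} with a randomly chosen prior. Appendix~\ref{app:upper} gives the details and the constants.

\subsection{Upper Bound}
Let $G(\rho)=K\rho/(1+\rho)^2$, and put
\[
\Gamma(\rho)=\begin{cases}\min\{E_0(\rho),\,G(\rho),\,H\}&\text{if the direction is known,}\\
\min\{E_0(\rho)/(1+\rho),\,H\}&\text{if it is unknown.}\end{cases}
\]
Lemma~\ref{lem:bisect} shows that $G(\rho)\ge E_0(\rho)/(1+\rho)$.

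\begin{theorem}\label{thm:upper}
For every $\rho\in(0,1]$ and $\varepsilon>0$ there is a $T_0$ such that, for all $T\ge T_0$ and all $\eta\in(0,1)$,
\[
P_T(\eta)\le\exp\big(-(\Gamma(\rho)-\varepsilon)T+\rho\log(1/\eta)\big).
\]
\end{theorem}
\begin{proof}
We give a sketch here and the full proof in Appendix~\ref{app:upper}. The failure probability is essentially at most the integral of $\Phi_T$ over all observations. So it suffices to find, in every round, a query that shrinks $\Phi$ by the factor $e^{-\Gamma}$ on average. Give candidate $i$ a weight proportional to $\Psi_i^\theta$. If no cell has more than half of the weight, the definition of $H$ supplies the query. If one cell has moderately large weight, an endpoint of that cell works. If one cell dominates, we bisect it. Convexity of $\G$ forces the leading candidates in that cell to agree on the background. A shift of the bisection point then removes the effect of all other cells.
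\end{proof}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
If $\eta_T$ has rate $R$, then
\[
\limsup_{T\to\infty}-\frac1T\log P_T(\eta_T)\le\max_{0\le\rho\le\bar\rho}\,[E_0(\rho)-\rho R].
\]
If $R>C$, then $P_T(\eta_T)\to1$.
\end{theorem}
\begin{proof}
The full proof is in Appendix~\ref{app:lower}. We consider an unlikely course of events with two stages. In the first, the rewards follow the mean of a prior that nearly attains $\bar H$, so the learner finds out nothing. In the second, the noise is tilted just enough that the remaining rounds cannot convey $\log(1/\eta)$ nats. We then optimise the length of the first stage.
\end{proof}

\section{Small Budget}
Let $\rho_0=\min\{1,\sqrt{K/C}-1\}>0$. By concavity,
\begin{equation}\label{eq:rho0}
E_0(\rho)\le\rho C\le G(\rho)\qquad\text{for }\rho\le\rho_0 .
\end{equation}
Let $\rho_1>0$ be the largest $\rho\le\rho_0$ with $E_0(\rho)\le H$, and put $R_1=E_0'(\rho_1)<C$.

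\begin{theorem}\label{thm:small}
Let $\eta_T$ have rate $R$. If $R<C$ then $P_T(\eta_T)\to0$ exponentially fast, and if $R>C$ then $P_T(\eta_T)\to1$. If the direction is known and $R\ge R_1$, then
\[
\lim_{T\to\infty}-\frac1T\log P_T(\eta_T)=E_{\rm sp}(R).
\]
\end{theorem}
\begin{proof}
Since $H>0$, we have $\Gamma(\rho)/\rho\to C$ as $\rho\to0$. The first claim then follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $R\ge R_1$, the function $E_0(\rho)-\rho R$ is maximised at some $\rho\le\rho_1$. There $\Gamma(\rho)=E_0(\rho)$ by \eqref{eq:rho0}, so the two bounds agree.
\end{proof}

The best accuracy of a sequential jump estimator is therefore $e^{-CT+o(T)}$, for every smoothness class. The proof of Theorem~\ref{thm:lower}, without its first stage, shows that a learner who is told $g$ cannot beat $E_{\rm sp}(R)$ either. In this regime the unknown background is free.

\section{Large Budget}
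As the budget grows, the likeliest error changes. The learner no longer fails by refining too slowly, but by overlooking the jump for too long. For periodic Lipschitz rewards we can compute the hiding exponents exactly, and so obtain the whole error exponent.

\begin{theorem}\label{thm:exact}
Let $\G=\G^{\rm per}_L$ and $D=\{1\}$, with $L\ge\max\{10\Delta,\ \Delta^3/(24\sigma^2E_0(\rho_0))\}$. Then $H=\bar H=\Delta^3/(24L\sigma^2)$. For every $R\ge0$ and all $\eta_T$ of rate $R$,
\[
\lim_{T\to\infty}-\frac1T\log P_T(\eta_T)=
\begin{cases}\dfrac{\Delta^3}{24L\sigma^2}-\bar\rho R,&R\le E_0'(\bar\rho),\\[2mm]
E_{\rm sp}(R),&R\ge E_0'(\bar\rho).\end{cases}
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:periodic} proves the formula for $H$ and $\bar H$ when $L\ge10\Delta$. It follows the third central moment of $f(x)$ once around the circle. Each jump raises this moment, and only variance can bring it back down. Atoms of the prior raise it slightly less, and a transport argument shows that this saving is lost elsewhere.

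The second condition on $L$ now gives $\bar\rho\le\rho_0$. By \eqref{eq:rho0}, $\Gamma(\rho)=E_0(\rho)$ for all $\rho\le\bar\rho$. Hence Theorems~\ref{thm:upper} and~\ref{thm:lower} agree at every rate.
\end{proof}

The two regimes meet at the budget $T=\log(1/\eta)/E_0'(\bar\rho)$. Below it the exponent does not depend on $L$. Above it the tolerance enters only through the factor $\eta^{-\bar\rho}$.

For a general class, our bounds differ by a factor of at most $1+\bar\rho$ in the budget. Define
\[
S(\eta,\delta)=\inf_{0<\rho\le\bar\rho}\frac{\rho\log(1/\eta)+\log(1/\delta)}{E_0(\rho)} .
\]

\begin{theorem}\label{thm:budget}
Let the direction be known or unknown.
\begin{enumerate}
\item[(a)] If $\bar\rho\le1$, then $1-o(1)\le T^*(\eta,\delta)/S(\eta,\delta)\le1+\bar\rho+o(1)$ as $\eta,\delta\to0$.
\item[(b)] For $\G_{\alpha,L}$ with $L\ge\Delta$, both $H$ and $\bar H$ equal $K(\Delta/L)^{1/\alpha}$ up to factors depending only on $\alpha$.
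\item[(c)] For $\G_{1,L}$ with $L\ge4\Delta$,
\[
\Big(1-\frac{2\Delta}L\Big)^4\frac{\Delta^3}{48L\sigma^2}\le H\le\bar H\le\frac{\Delta^3}{48L\sigma^2}.
\]
\item[(d)] For $\G_{\alpha,L}$ with $\alpha,L,\sigma$ fixed, as $\eta,\delta\to0$ and then $\Delta\to0$,
\[
T^*(\eta,\delta)=(1+o(1))\Big(\frac{8\sigma^2}{\Delta^2}\log\frac1\eta+\frac1{\bar H}\log\frac1\delta\Big).
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:budget}. Parts (c) and (d) give \eqref{eq:headline}. Smoothness sets the price of confidence and has no effect on the price of accuracy.

The next bound shows that a term like $G$ in Theorem~\ref{thm:upper} is needed. Let $z(\delta)$ be the upper $\delta$-quantile of $N(0,1)$.

\begin{proposition}\label{prop:level}
Let $k=\lfloor1/2\eta\rfloor\ge2$. If a policy fails with probability at most $\delta$ in every environment, then $z(\delta)+z(\delta/(k-1))\le\Delta\sqrt T/2\sigma$.
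\end{proposition}
\begin{proof}
We use the hypothesis testing converse of \citet{PPV10}. Fix $g\in\G$ and put $x^*_j=2\eta(j-1)$. Let $f_j=g+\Delta\I\{x>x^*_j\}$ for $j<k$, and $f_k=g+\Delta/2+\Delta\I\{x>x^*_k\}$. Then $|f_j-f_k|=\Delta/2$ at every action. So under any policy, their log-likelihood ratio is Gaussian with variance $\Delta^2T/4\sigma^2$. For some $j<k$, the event $|\hat x_T-x^*_j|<\eta$ has probability at most $\delta/(k-1)$ under $f_k$. It has probability at least $1-\delta$ under $f_j$. The Neyman--Pearson lemma gives the claim.
\end{proof}

At rate $R=uK$ with $u<1$, the exponent is therefore at most $K(1-u)^2/4$. As $\Delta/\sigma\to0$, the ratio $E_{\rm sp}(uK)/K$ tends to the larger value $(1-\sqrt u)^2$. Hence the formula in Theorem~\ref{thm:exact} fails for fixed $L/\Delta$ and weak enough signals, and the second condition on $L$ cannot simply be removed.

\section{Discussion}
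We have described the fixed-budget error of locating a jump in a smooth function through Gallager's function and a hiding exponent. For a jump of known direction, the description is exact at small budgets for every class, and at all budgets for periodic Lipschitz rewards with large $L$. It is exact to first order for small jumps in any H\"older class.

The results have limits. They assume Gaussian noise, and they hold up to a factor $e^{o(T)}$ that we do not quantify. The policy uses $\Delta$, $\sigma$ and $\G$, and we do not claim that it is computationally efficient. For nearly constant backgrounds a gap remains at intermediate budgets. We conjecture that Proposition~\ref{prop:level} gives the true exponent for constant backgrounds in the weak signal limit, but we have not proved this.

\newpage
\appendix
\section*{APPENDIX}
We rescale the rewards so that $\sigma=1$ throughout.

\section{Proofs For The Upper Bound}\label{app:upper}
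Fix $\rho\in(0,1]$, so that $\beta\in[1/2,1)$. We write $E_0,G,\Gamma$ for their values at $\rho$. Note that $G=K\beta(1-\beta)$. For a direction $d$, define
\[
r_{m,u}=\big((1-u)\varphi_m^\beta+u\,\varphi_{m+d\Delta}^\beta\big)^{1/\beta}.
\]
By Jensen's inequality $\int r_{m,u}\le1$, and by \eqref{eq:E0}, $\int r_{m,1/2}=e^{-E_0}$.

\subsection{Bisection in the Presence of a Rival}
\begin{lemma}\label{lem:bisect}
For all $s\in[\beta,1]$ and $m,c\in\mathbb R$ there is a $u\in(0,1)$ with $\int r_{m,u}^{\,s}\,\varphi_c^{1-s}\le e^{-\min\{E_0,G\}}$. Moreover $\beta E_0\le G$.
\end{lemma}
\begin{proof}
Translate and reflect so that the two means in $r_{m,u}$ are $-a$ and $a$. Put $b=(1-s)c$. Completing the square shows that the integral equals
\[
e^{-sK-s(1-s)c^2/2}\ \E\Big[\big((1-u)e^{-\beta a(Z+b)}+ue^{\beta a(Z+b)}\big)^{s/\beta}\Big].
\]
Take $u=e^{-\beta ab}/(2\cosh\beta ab)$. The inner sum becomes $\cosh(\beta aZ)/\cosh(\beta ab)$. So the integral is at most
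\[
\Lambda(s)=e^{-sK}\,\E\big[\cosh(\beta aZ)^{s/\beta}\big].
\]
The function $\log\Lambda$ is convex, with $\Lambda(\beta)=e^{-G}$ and $\Lambda(1)=e^{-E_0}$. This proves the first claim. Since $\Lambda(0)=1$, convexity also gives $-G\le-\beta E_0$.
\end{proof}

\subsection{Centring and Choice of Constants}
Fix a small $\varepsilon>0$. It suffices to prove Theorem~\ref{thm:upper} with $O(\varepsilon)$ in place of $\varepsilon$, where the implied constant depends only on $K$.

First play the action $0$ for $\lceil\varepsilon T\rceil$ rounds, and subtract the average reward from all later rewards. Except with probability $2e^{-KT}$, the new background satisfies $|g(0)|\le\sqrt{2K/\varepsilon}$. Such backgrounds form a convex subclass of $\G$, which is uniformly bounded by equicontinuity. Passing to a subclass cannot decrease $H$. Since $\Gamma\le K$, we may assume from now on that $|g|+\Delta\le B$ for a constant $B$. We write $T$ for the remaining budget.

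We choose constants in the following order. None depends on $T$, $\eta$ or $\pi$.
\begin{itemize}
\item $\kappa>0$ and $\theta\in(0,\beta]$ are small, as required in Lemma~\ref{lem:step}.
\item $n$ satisfies $\log(n+1)\le\varepsilon\theta n$.
\item $N$ is such that every $g$ varies by at most $\kappa$ over distances up to $1/N$.
\item $A$ is such that $\PP(\sum_{t\le T}y_t^2>AT)\le e^{-KT}$ whenever all means are bounded by $B$.
\item $\zeta\in(0,\varepsilon]$ satisfies $\zeta(\sqrt A+B)\le c_0$, where $c_0=\varepsilon\kappa^2/(16(N+1))$.
\item $\mathcal N$ is a finite $\zeta$-net of the class in the supremum norm. It exists by the Arzel\`a--Ascoli theorem.
\end{itemize}
We set $n_0=\lceil\varepsilon T/(N+1)\rceil$. Finally, $M$ is the least integer with $M\ge1/\eta$ such that every $g$ varies by at most $\zeta$ over distances up to $1/M$. Thus $M=O(1/\eta)$.

\subsection{One Round}
Consider a time $t<T$ after the grid has been sampled, and suppose that $\sum_{s\le t}y_s^2\le AT$. Use the cells of the phase containing round $t+1$. They all have length at most $1/N$. Give candidate $i$ the weight $\nu_i=\Psi_{i,t}^\theta/\Phi_t^\theta$, and call it \emph{significant} if $\nu_i\ge T^{-2}$. There are $O(T)$ candidates, so the others have total weight $O(1/T)$.

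Suppose that the next query is $q$ and the next reward is $y$. For $i=(I,g,d)$, the score $\Psi_i$ is multiplied by $r_i(y)=r_{g(q),u_i(q)}(y)$. Here $u_i(q)$ is the fraction of $\int_I\mathcal L_t^\beta\,d\lambda$ that comes from $\{x<q\}$. It is continuous in $q$, so the minimiser in Algorithm~\ref{alg} exists. We have
\begin{equation}\label{eq:update}
\frac{\Phi_{t+1}}{\Phi_t}=\Big(\sum_i\nu_ir_i(y)^\theta\Big)^{1/\theta},\qquad
\Big|\log\frac{r_i(y)}{\varphi_0(y)}\Big|\le B|y|+B^2 .
\end{equation}

\begin{lemma}\label{lem:agree}
For large $T$, if $(I,g,d)$ and $(I,g',d)$ are both significant, then $\|g-g'\|_\infty\le3\kappa$.
\end{lemma}
\begin{proof}
Otherwise $|g-g'|>\kappa$ at some grid point. By convexity, there is a $g''\in\mathcal N$ within $\zeta$ of $(g+g')/2$. Let $t_0$ be the time at which the current cells were formed. The function $\mathcal L_{t_0}(\cdot,g,d)$ is constant on $I$. Write $\ell(g)$ for the logarithm of this constant. The parallelogram identity gives
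\[
\ell(g'')-\frac{\ell(g)+\ell(g')}2\ \ge\ \frac18\sum_{s\le t_0}(g-g')^2(q_s)-\zeta\sum_{s\le t_0}(|y_s|+B)\ \ge\ 2c_0T-c_0T .
\]
At most $n$ rounds have passed since $t_0$, and each had $|y_s|\le\sqrt{AT}$. By \eqref{eq:update}, they change the logarithm of a ratio of two scores by $O(\sqrt T)$. So $(I,g'',d)$ has weight at least $T^{-2}\exp(\theta c_0T-O(\sqrt T))$. This exceeds $1$ for large $T$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:step}
If $\kappa$ and $\theta$ are small enough and $T$ is large, then some query $q$ satisfies
$\int\Phi_{t+1}\,dy\le e^{-\Gamma+\varepsilon}\Phi_t$.
\end{lemma}
\begin{proof}
In this proof, $o(1)$ denotes a term that vanishes as $T\to\infty$ and then $\kappa,\theta\to0$, uniformly in the history. All integrands below are at most $\varphi_0(y)e^{B|y|+B^2}$. By dominated convergence, multiplying one by $\exp(o(1)(1+y^2))$ changes its integral by $o(1)$.

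Hoeffding's lemma and \eqref{eq:update} give
\[
\Big(\sum_i\nu_ir_i^\theta\Big)^{1/\theta}\le\exp\big(\theta(B|y|+B^2)^2/2\big)\prod_ir_i^{\nu_i}.
\]
So it suffices to find $q$ such that $J(q):=\int\prod_ir_i^{\nu_i}\,dy\le e^{-\Gamma}+o(1)$.

Regard $(I,g,d)$ as the environment whose change point is the midpoint of $I$. Then $\nu$ is a distribution on environments. If $q$ is an endpoint of a cell, then every $r_i$ is a Gaussian density, and
\begin{equation}\label{eq:var}
J(q)=\exp\big(-\tfrac12\Var_\nu f(q)\big).
\end{equation}

\textbf{Case 1: every cell has weight at most $1/2$.} By the definition of $H$, some $x$ has $\frac12\Var_\nu f(x)\ge H-\kappa$. If $x$ lies inside a cell, move it to the right endpoint when it is beyond the midpoint, and to the left endpoint otherwise. No indicator changes, and each background changes by at most $\kappa$. By \eqref{eq:var}, this endpoint has $J\le e^{-H}+o(1)$.

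\textbf{Case 2: a cell $I=(q_-,q_+)$ has weight above $1/2$, but each pair $(I,d)$ has weight below $\beta$.} Under $\nu$, the increment $f(q_+)-f(q_-)$ is within $\kappa$ of a variable $X\in\{0,\pm\Delta\}$ that takes each value with probability at most $\beta$. Two independent copies of $X$ differ with probability at least $2\beta(1-\beta)$. So $\Var X\ge\Delta^2\beta(1-\beta)$. One of $f(q_-),f(q_+)$ has at least half the standard deviation of their difference. By \eqref{eq:var}, that endpoint has $J\le e^{-G}+o(1)$. Lemma~\ref{lem:bisect} gives $G\ge\Gamma$ for either choice of $D$.

\textbf{Case 3: some pair $(I,d)$ has weight $s\ge\beta$.} Call the candidates $(I,g,d)$ the \emph{leaders}, and restrict $q$ to the closure of $I$. By Lemma~\ref{lem:agree}, there is a number $m$ with $|g(q)-m|\le4\kappa$ for all significant leaders and all such $q$. Replace $g(q)$ by $m$ for every leader. This changes $\sum_i\nu_i\log r_i$ by $o(1)(1+|y|)$, because the insignificant leaders have weight $O(1/T)$. The inequality of arithmetic and geometric means, applied to the $\beta$-th powers, gives
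\[
\prod_{\text{leaders}}r_{m,u_i(q)}^{\nu_i}\le r_{m,\bar u(q)}^{\,s},\qquad\bar u(q)=\frac1s\sum_{\text{leaders}}\nu_iu_i(q).
\]
As $q$ crosses $I$, the number $\bar u(q)$ takes every value in $[0,1]$.

If the direction is unknown, choose $\bar u(q)=1/2$. Every other factor $r_i$ has integral at most $1$. So H\"older's inequality gives $J(q)\le e^{-sE_0}+o(1)\le e^{-\beta E_0}+o(1)$.

If the direction is known, all other candidates lie in other cells. Each of their factors $r_i$ is a Gaussian density, with mean within $\kappa$ of a number $c_i$ that does not depend on $q$. Replace these means by $c_i$. Then $\prod_{\text{others}}\varphi_{c_i}^{\nu_i}\le\varphi_c^{1-s}$, where $c$ is the weighted average of the $c_i$. Choose $q$ so that $\bar u(q)$ is the number given by Lemma~\ref{lem:bisect}. This yields $J(q)\le e^{-\min\{E_0,G\}}+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
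\begin{proof}
\textbf{The potential.} Just after the grid has been sampled, there are $O(1)$ candidates. Each score is $\lambda(I)^{1/\beta}$ times a probability density of the rewards, and $\lambda(I)^{1/\beta}\le(\sum_j\pi_j^\beta)^{1/\beta}\le M^\rho$. So at this time the integral of $\Phi$ over the rewards is $O(M^\rho)$.

Between phases, each cell is cut into at most $n+1$ pieces, and the score of a piece is at most that of the whole cell. So $\Phi$ grows by a factor of at most $(n+1)^{1/\theta}\le e^{\varepsilon n}$. Let $\Omega=\{y\in\mathbb R^T:\sum_ty_t^2\le AT\}$. Applying Lemma~\ref{lem:step} in every round gives
\begin{equation}\label{eq:total}
\int_\Omega\Phi_T\,dy\le M^\rho e^{-(\Gamma-O(\varepsilon))T}
\end{equation}
for large $T$.

\textbf{An ideal model.} Consider the model with parameter $(j,g,d)$, where $g\in\mathcal N$, in which the query $q$ returns a reward with mean $g(q)+d\Delta\I\{q>\xi_j\}$. The queries are functions of the past rewards alone. So given the markers, the rewards have density $\mathcal L_T(\xi_j,g,d)$. In particular, the markers other than $\xi_j$ are independent of $(\xi_j,y)$.

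Take any prior on $(j,g,d)$ with full support, and run STB with its marginal $\pi$. Put
\[
W_k=\pi_k\max_{g,d}\mathcal L_T(\xi_k,g,d),\qquad\Sigma=\sum_k\E_{\xi_k}W_k^\beta .
\]
Then $\Sigma\le\sum_i\Psi_{i,T}^\beta\le\Phi_T^\beta$, because $\theta\le\beta$. Given $j,\xi_j$ and $y$, Markov's inequality bounds the probability that some $k\ne j$ has $W_k\ge W_j$ by
\[
\min\{1,\Sigma/W_j^\beta\}\le(\Sigma/W_j^\beta)^\rho .
\]
The joint density of $(j,y)$ given $\xi_j$ is at most $W_j$, and $1-\beta\rho=\beta$. So the probability of returning a wrong bin is at most
\[
e^{-KT}+\int_\Omega\sum_j\E_{\xi_j}\big[W_j^\beta\big]\,\Sigma^\rho\,dy
= e^{-KT}+\int_\Omega\Sigma^{1/\beta}dy\le e^{-KT}+\int_\Omega\Phi_T\,dy .
\]
By \eqref{eq:total}, this is at most a number $b=M^\rho e^{-(\Gamma-O(\varepsilon))T}$ that does not depend on the prior. The parameter set is finite. By the minimax theorem, some finite mixture of these policies has error at most $2b$ for every $(j,g,d)$. We use this mixture.

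\textbf{The real model.} Given $f$, let $j$ be the bin of $x^*$, and let $g\in\mathcal N$ be within $\zeta$ of the background. The action played for a query $q$ is within $1/M$ of $q$, and it exceeds $x^*$ exactly when $q>\xi_j$. So in every round the real and ideal means differ by at most $2\zeta$. Let $\PP$ and $\QQ$ be the real and ideal laws, and let $F$ be the event of returning a wrong bin. H\"older's inequality gives
\[
\PP(F)\le\QQ(F)^{1-\varepsilon}\,\Big(\E_\QQ(d\PP/d\QQ)^{1/\varepsilon}\Big)^{\varepsilon}\le(2b)^{1-\varepsilon}e^{2\zeta^2T/\varepsilon}\le\eta^{-\rho}e^{-(\Gamma-O(\varepsilon))T}
\]
for large $T$. Outside $F$ we have $|\hat x_T-x^*|\le1/2M<\eta$.
\end{proof}

\section{Proofs For The Hiding Exponents}\label{app:H}
\begin{lemma}\label{lem:spread}
Let $\nu$ be finitely supported, and let $w=w(\nu)$.
\begin{enumerate}
\item[(a)] $v(\nu)\ge Kw(1-w)$.
\item[(b)] Let $\nu'$ be obtained by replacing $x^*$ with $x^*+U$, where $U$ is an independent, finitely supported variable in $[0,h]$. Then $v(\nu')\le v(\nu)+Kw^2+o(1)$ as $h\to0$, uniformly in the law of $U$.
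\end{enumerate}
\end{lemma}
\begin{proof}
(a) At the heaviest atom $x$, the variable $|f(x+)-f(x)|$ equals $\Delta$ with probability $w$, and is $0$ otherwise. So $f(x+)-f(x)$ has variance at least $\Delta^2w(1-w)$. One of its two terms has at least a quarter of this variance.

(b) For small $h$, the windows $[x,x+h]$ at the atoms are disjoint and lie in $[0,1)$. Outside them, the law of $f(q)$ is unchanged. For $q\in(x,x+h]$, condition on whether $x+U<q$. If so, $f(q)$ has its law under $\nu$. If not, it is within $o(1)$ of the value $f(x)$ under $\nu$, by equicontinuity. The two conditional means differ by at most $w\Delta$. This adds at most $w^2\Delta^2/4=2Kw^2$ to the variance.
\end{proof}

Let $\nabla_s^r$ denote the $r$-th forward difference with step $s$.

\begin{lemma}\label{lem:window}
Let $\ell\in(0,1]$, and suppose that $|\nabla_s^rg|\le\Delta/4$ for all $g\in\G$ and $s\le\ell/r$. If an interval $[x,x')\subset[0,1)$ of length at most $\ell$ contains $x^*$ with $\nu$-probability $u$, then $v(\nu)\ge4^{-r}Ku(1-u)$. Consequently $H\ge3\cdot4^{-r-2}K\ell$.
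\end{lemma}
\begin{proof}
Let $s=(x'-x)/r$. The $r$-th difference of $\I\{\cdot>x^*\}$ at $x$ is a nonzero integer if $x^*\in[x,x')$, and is zero otherwise. So $|\nabla_s^rf(x)|$ is at least $3\Delta/4$ with probability $u$, and at most $\Delta/4$ otherwise. Hence
\[
u(1-u)\Delta^2/4\le\Var\nabla_s^rf(x)\le4^r\cdot2v(\nu).
\]
Now let $w(\nu)\le1/2$. Some interval of length at most $\ell$ has mass at least $\ell/2$. Any interval of mass above $3/4$ has an initial segment with mass in $[1/4,3/4]$, because atoms have mass at most $1/2$. So we can take $u\in[\ell/4,3/4]$, which gives $u(1-u)\ge3\ell/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Equicontinuity and Lemma~\ref{lem:window} with $r=1$ give $H>0$. Clearly $H\le\bar H$.

Fix $g\in\G$. Let $x^*$ be uniform on $\{0,1/k,\dots,1-1/k\}$, and put $f=g+\Delta x^*+\Delta\I\{\cdot>x^*\}$. For every $x$, the value $f(x)$ is uniform on $k$ points with spacing $\Delta/k$. So $\bar H\le\Delta^2/24=K/3$.

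Finally, let $w=w(\nu)\le1/2$. Lemma~\ref{lem:spread}(b), with $U$ uniform on many points, gives $v(\nu)\ge\bar H-Kw^2$. If $w\le\bar H/K$, this is at least $\bar H(1-\bar H/K)$. If $w>\bar H/K$, then Lemma~\ref{lem:spread}(a) gives the same bound.
\end{proof}

\section{Proofs For The Lower Bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{A tilted channel.} For $\rho\ge0$ and $\beta=1/(1+\rho)$, let $\psi=\frac12\varphi_0^\beta+\frac12\varphi_\Delta^\beta$. Define
\[
p_*=e^{E_0(\rho)}\psi^{1+\rho},\qquad p_s=p_*\,\varphi_{s\Delta}^\beta/\psi\quad(s=0,1).
\]
The function $p_*$ is a density by \eqref{eq:E0}. The functions $p_0,p_1$ average to $p_*$ and are mirror images about $\Delta/2$, so they are densities too. Let $I_\rho=\mathrm{KL}(p_s,p_*)$. It does not depend on $s$, it is positive and continuous in $\rho$, and $I_0=C$. Pointwise we have $\log(p_s/\varphi_{s\Delta})+\rho\log(p_s/p_*)=E_0(\rho)$. Therefore
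\[
\mathrm{KL}(p_s,\varphi_{s\Delta})=E_0(\rho)-\rho I_\rho .
\]

\textbf{The prior.} Fix $\varepsilon>0$. By Lemma~\ref{lem:spread}(b), we can fix $\nu$ and $h$ so that every spread version $\nu'$ has $v(\nu')\le\bar H+\varepsilon$. Let $U$ be uniform on the multiples of $2\eta_T$ in $[0,h]$. There are at least $h/2\eta_T$ of them. Let $\bar f$ be the mean of $f$ under $\nu'$.

\textbf{Three laws.} Fix a policy and $\tau\in[0,1]$. Assume that $(1-\tau)I_\rho<R$ or $\tau=1$. Let $\PP$ be the joint law of $f\sim\nu'$ and the interaction. The law $\QQ$ has the same prior and policy, but different rewards. In the first $\lceil\tau T\rceil$ rounds, $y_t\sim N(\bar f(x_t),1)$. In later rounds, $d\,(y_t-g(x_t))$ has density $p_s$ with $s=\I\{x_t>x^*\}$. The law $\QQ_*$ is the same as $\QQ$, with $p_*$ in place of $p_s$.

Let $F$ be the failure event. Under $\QQ_*$, the shift $U$ is independent of the interaction and of the environment drawn from $\nu$. So $\QQ_*(F^c)\le2\eta_T/h$. Under $\QQ$, symmetry makes $\log(d\QQ/d\QQ_*)$ a sum of $T-\lceil\tau T\rceil$ i.i.d.\ terms with mean $I_\rho$. If $\tau<1$, pick $R'$ with $(1-\tau)I_\rho<R'<R$. The law of large numbers gives
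\[
\QQ(F^c)\le e^{R'T}\cdot2\eta_T/h+o(1)\to0,
\]
uniformly in the policy. If $\tau=1$, then $\QQ=\QQ_*$ and the same conclusion holds. For $R>C$ we may take $\rho=\tau=0$. Then $\QQ=\PP$, which proves the second claim of the theorem.

\textbf{Change of measure.} In the first stage, $x_t$ is independent of $f$ under $\QQ$. So each of those rounds adds at most $v(\nu')$ to $\mathrm{KL}(\QQ,\PP)$. Data processing gives $\QQ(F)\log(1/\PP(F))\le\mathrm{KL}(\QQ,\PP)+\log2$. Letting $T\to\infty$ and then $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:line}
\limsup_{T\to\infty}-\frac1T\log P_T(\eta_T)\le\tau\bar H+(1-\tau)\big(E_0(\rho)-\rho I_\rho\big).
\end{equation}

Suppose that $I_\rho<R$ for some $\rho\le\bar\rho$, and let $\rho'$ be the infimum of such $\rho$. Then $\rho'=0$ or $I_{\rho'}=R$. Taking $\tau=0$ and $\rho\to\rho'$ in \eqref{eq:line} gives the bound $E_0(\rho')-\rho'R$.

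Otherwise $I_{\bar\rho}\ge R$. Take $\rho=\bar\rho$, and let $1-\tau$ increase to $R/I_{\bar\rho}$, with $\tau=1$ if $R=0$. Since $E_0(\bar\rho)=\bar H$, this gives the bound $E_0(\bar\rho)-\bar\rho R$.
\end{proof}

\section{Proofs For Periodic Lipschitz Rewards}\label{app:periodic}
We show that $H=\bar H=\Delta^3/24L$ for $\G^{\rm per}_L$ when $L\ge10\Delta$.

\subsection{Upper Bound on $\bar H$}
Let $\psi_L(s)=(\Delta/2-L|s|)_+$ for $s>0$, and $\psi_L(s)=-(\Delta/2-L|s|)_+$ for $s\le0$. Take $f(x)=\psi_L(x-x^*)$, wrapped around the circle, with $x^*$ uniform on $k$ equally spaced points. As $k\to\infty$, we have $\E f(x)^2\to\int\psi_L^2=\Delta^3/12L$ uniformly in $x$. Hence $\bar H\le\Delta^3/24L$.

\subsection{Lower Bound on $H$}
By scaling, assume that $\Delta=1$ and $L\ge10$. Let $w(\nu)\le1/2$, and let $w_1,w_2,\dots$ be the masses of the atoms of $x^*$. Put $V=\sup_x\Var f(x)$. Suppose, for a contradiction, that $V<1/12L$.

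Extend each $f$ periodically to $\mathbb R$, and put
\[
F(x)=f(x)+Lx,\qquad m=\E F,\qquad Y=F-m .
\]
Each $F$ is nondecreasing, satisfies $F(x+1)=F(x)+L$, and has one unit jump per period. Away from its jumps it is Lipschitz, with derivative $\dot F\ge0$ almost everywhere. The function $m$ jumps by $w_k$ at the $k$-th atom, and $\int_0^1\dot m=L-1$. Define
\[
\mathcal C=\E\int_0^1Y^2\dot F\,dx .
\]

\begin{lemma}\label{lem:cubic}
$VL\ge\frac1{12}+\mathcal C-\frac1{12}\sum_kw_k^3$.
\end{lemma}
\begin{proof}
The function $\frac13\E Y^3$ is periodic, so its increments over one period sum to zero. Its continuous part contributes
\[
\mathcal C-\int_0^1\E[Y^2]\,\dot m\,dx\ge\mathcal C-V(L-1).
\]
At an atom of mass $w$, let $Y_-$ and $Y_+$ be the one-sided limits. Both are centred and have variance at most $V$. The difference $(Y_++w/2)-(Y_--w/2)$ equals $1$ with probability $w$, and $0$ otherwise. Since $(t+1)^3-t^3\ge1/4$ for all $t$,
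\[
\frac w4\le\E(Y_++w/2)^3-\E(Y_--w/2)^3\le\E Y_+^3-\E Y_-^3+3wV+\frac{w^3}4 .
\]
So the jumps of $\frac13\E Y^3$ contribute at least $\frac1{12}-V-\frac1{12}\sum_kw_k^3$. Adding the two contributions proves the lemma.
\end{proof}

It remains to show that $\mathcal C\ge\frac1{12}\sum_kw_k^3$. For a level $z\in\mathbb R$, let $c(z)$ be the probability that $F$ jumps over $z$, meaning that $F(x)\le z<F(x+)$ for some $x$.

\begin{lemma}\label{lem:cover}
$c(z)\le3/8$ for all $z$.
\end{lemma}
\begin{proof}
We have $V<1/120$. By Lemma~\ref{lem:spread}(a), $w=w(\nu)$ satisfies $w(1-w)\le4V$, so $w\le1/15$.

Suppose that $c(z)>3/8$. Each $F$ that jumps over $z$ does so at a unique point $X\in\mathbb R$, and $F(X)\in(z-1,z]$. So there are a number $b$ and a set of these environments, of mass $u>3/16$, on which $F(X)\in[b,b+1/2]$. On this set, $F(x)\ge b+1$ if $X<x$, and $F(x)\le b+1/2$ otherwise. Choose $x$ so that the masses $u_1,u_2$ of these two parts differ by at most $w$. Then
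\[
\Var F(x)\ge\frac{u_1u_2}{4u}\ge\frac{u^2-w^2}{16u}\ge\frac1{16}\Big(\frac3{16}-\frac{16}{675}\Big)>\frac1{100}.
\]
This contradicts $V<1/120$.
\end{proof}

\begin{lemma}\label{lem:transport}
$\mathcal C\ge\frac1{12}\sum_kw_k^3$.
\end{lemma}
\begin{proof}
Let $\mu$ be the measure $\nu(df)\,\dot F(x)\,dx$ on pairs $(f,x)$ with $x\in\mathbb R$. Let $\mathcal J\subset\mathbb R$ be the set of levels that $m$ jumps over. In each period it consists of intervals of lengths $w_k$. The image of $\mu$ under $F(x)$ has density $1-c$. Its image under $m(x)$ has density $1-\I_{\mathcal J}$. Define
\[
h_+(z)=\mu(F\le z<m),\qquad h_-(z)=\mu(m\le z<F),\qquad h=h_+-h_- .
\]
These functions are finite because $Y$ is bounded, and they have period $L$. For $z<z'$,
\[
h(z')-h(z)=\mu(z<F\le z')-\mu(z<m\le z').
\]
So $h$ is Lipschitz, with $h'=\I_{\mathcal J}-c$ almost everywhere.

Since $m$ has density at most $1$ under $\mu$, any set of $\mu$-mass $p$ on which $m>z$ satisfies $\int(m-z)\,d\mu\ge p^2/2$. The same holds on the other side of $z$. Hence
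\[
\int|m-z|\,\big(\I\{F\le z<m\}+\I\{m\le z<F\}\big)\,d\mu\ \ge\ \frac{h_+(z)^2+h_-(z)^2}2\ \ge\ \frac{h(z)^2}2 .
\]
Integrate over $z\in[0,L]$. By periodicity, on the left we may instead integrate over all $z\in\mathbb R$ and $x\in[0,1]$. This gives $\mathcal C/2$. Thus $\mathcal C\ge\int_0^Lh^2$.

Periodicity also gives $\int_0^Lh^2h'=0$, that is, $\int_0^Lh^2c=\int_0^Lh^2\,\I_{\mathcal J}$. On an interval of $\mathcal J$ of length $w_k$, Lemma~\ref{lem:cover} gives $h'\ge5/8$. So the integral of $h^2$ over that interval is at least $(5/8)^2w_k^3/12$. Using $c\le3/8$ once more,
\[
\mathcal C\ge\frac83\int_0^Lh^2c\ge\frac83\cdot\frac{25}{64}\cdot\frac1{12}\sum_kw_k^3\ge\frac1{12}\sum_kw_k^3.\qedhere
\]
\end{proof}

Lemmas~\ref{lem:cubic} and~\ref{lem:transport} give $V\ge1/12L$, which is the required contradiction. Undoing the scaling gives $H\ge\Delta^3/24L$. This completes the proof of Theorem~\ref{thm:exact}.

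\section{Proofs For The Optimal Budget}\label{app:budget}
\begin{proof}[Proof of Theorem~\ref{thm:budget}]
\textbf{(a)} By Lemma~\ref{lem:bisect}, $\bar H=E_0(\bar\rho)\le K\bar\rho/(1+\bar\rho)$. Lemma~\ref{lem:H} then gives $H\ge\bar H/(1+\bar\rho)$. Hence
\[
\Gamma(\rho)\ge E_0(\rho)/(1+\bar\rho)\qquad\text{for all }\rho\le\bar\rho .
\]
The function $\rho/E_0(\rho)$ is uniformly continuous on $(0,\bar\rho]$ and at least $1/C$, while $1/E_0(\rho)$ is decreasing. So rounding $\rho$ up to a fine finite grid increases $S$ by a factor arbitrarily close to $1$, uniformly in $\eta$ and $\delta$. Theorem~\ref{thm:upper}, applied on this grid, gives the upper bound.

For the lower bound, note that $P_T(\eta)$ is nonincreasing in $T$. Suppose that $T=\lfloor(1-\varepsilon)S\rfloor$ suffices along a sequence $\eta,\delta\to0$. We have
\begin{equation}\label{eq:S}
\frac{\log(1/\eta)}C+\frac{\log(1/\delta)}{\bar H}\ \le\ S\ \le\ \frac{\bar\rho\log(1/\eta)}{E_0(\bar\rho)}+\frac{\log(1/\delta)}{\bar H}.
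\end{equation}
So along a subsequence, $\log(1/\eta)/T$ and $\log(1/\delta)/T$ have finite limits $R$ and $E$. By the definition of $S$, $E_0(\rho)\le(1-\varepsilon)(\rho R+E)$ for all $\rho\le\bar\rho$. If $E>0$, then Theorem~\ref{thm:lower} gives $E\le(1-\varepsilon)E$, which is false. If $E=0$, then $R>C$, and the failure probability tends to $1$. This is again a contradiction.

\textbf{(b)} With $r=\lceil\alpha\rceil$, we have $|\nabla_s^rg|\le Ls^\alpha$ on $\G_{\alpha,L}$. Lemma~\ref{lem:window} with $\ell=(\Delta/4L)^{1/\alpha}$ gives the lower bound.

For the upper bound, let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Let $h=c_\alpha(\Delta/L)^{1/\alpha}$. If $c_\alpha$ is large enough, then $g(x)=-\Delta\chi((x-x^*)/h)$ lies in $\G_{\alpha,L}$. With $d=1$, the resulting $f$ is bounded by $\Delta$ and vanishes when $|x-x^*|>h$. Taking $x^*$ uniform on a fine grid gives $\bar H\le h\Delta^2$.

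\textbf{(c)} For the upper bound, take $f(x)=Lx+\psi_{2L}(x-x^*)$, with $\psi$ as in Appendix~\ref{app:periodic} and $x^*$ uniform on a fine grid. Its slopes are $\pm L$, and $\int\psi_{2L}^2=\Delta^3/24L$.

For the lower bound, let $w(\nu)\le1/2$. We may assume that $v(\nu)\le\Delta^3/48L$. Put $\ell=\Delta/4L$ and $\omega=2\Delta/L$. By Lemma~\ref{lem:window} with $r=1$, the mass $u$ of any interval of length at most $\ell$ satisfies $u(1-u)\le2\Delta/3L<3/16$. This excludes $u\in[1/4,3/4]$. It also excludes $u>3/4$, by passing to an initial segment. Hence $u\le\omega/2$.

Let $Y=f-\E_\nu f$. With probability at least $1-\omega$ we have $x^*\in[\ell,1-\ell)$. For such an $f$ and $0<s\le\ell$, compare the points $x^*-s$ and $x^*+s$. Between them, $f$ changes by at least $\Delta-2Ls$ in absolute value, and $\E_\nu f$ changes by at most $2Ls+\omega\Delta$. Therefore
\[
\int_0^1Y^2\ge\frac12\int_0^\ell\big(Y(x^*+s)-Y(x^*-s)\big)^2ds\ge\frac12\int_0^\ell\big((1-\omega)\Delta-4Ls\big)_+^2ds=\frac{(1-\omega)^3\Delta^3}{24L}.
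\]
The claim follows from $2v(\nu)\ge\E_\nu\int_0^1Y^2$.

\textbf{(d)} As $\Delta\to0$, formula \eqref{eq:E0} gives $E_0(\rho)/K\to\rho/(1+\rho)$ for each fixed $\rho$. By (b), $\bar H/K\to0$, so $\bar\rho\to0$. For each fixed $\rho>\bar\rho$, concavity gives
\[
E_0(\rho)/\rho\le E_0(\bar\rho)/\bar\rho\le C\le K .
\]
Since $\rho$ can be taken arbitrarily small, both $C$ and $E_0(\bar\rho)/\bar\rho$ equal $(1+o(1))K$. Now combine (a) with \eqref{eq:S}.
\end{proof}

\end{document}
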